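# Splitting difference-of-convex problems with Moreau envelopes: bounded distortion is necessary and sufficient

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of $g+h-f$, where the three convex functions are accessed separately through their Moreau envelopes. Methods with fixed parameters usually require $\nabla h$ to be Lipschitz. We determine the exact condition: the proximal map of $h$ must have bounded distortion, meaning that the eigenvalues of its Jacobian are uniformly comparable. If the distortion is $\kappa<\infty$, one parallel algorithm reaches an $\varepsilon$-critical point in $O(\kappa\varepsilon^{-2})$ iterations for arbitrary nonsmooth $g$ and $f$. If it is infinite, a single pair $g,f$ defeats every admissible fixed-parameter scheme on an open set of starting points, whatever its matrices, inertia and memory. For instance, in dimension at least two, $\|x\|_2^3$ can be split off and $\|x\|_3^3$ cannot.

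## 1. Introduction

This paper deals with the difference-of-convex (DC) problem
$$\inf_{x\in\mathbb R^n}\Phi(x)=g(x)+h(x)-f(x),\tag{1.1}$$
where $g,h,f$ are convex. Typically $g$ carries a constraint, $h$ is a loss or a penalty, and the proximal map of $g+h$ is not available.

When $h=0$, one can smooth the two components separately and minimize the difference of their Moreau envelopes,
$$g_\lambda-f_\lambda,\qquad g_\lambda(x)=\min_w\Big\{g(w)+\frac1{2\lambda}\|w-x\|^2\Big\}.$$
This regularization was studied by Hiriart-Urruty [8]. Themelis, Hermans and Patrinos [18] and Sun and Sun [16] showed that gradient descent on it, with a fixed step, finds critical points without any smoothness of $g$ or $f$. Moudafi [13] gave each component its own parameter. Tang and Zhang [17], our starting point, also gave each component its own matrix and added inertia. We ask how far this freedom reaches: **which further convex terms $h$ can be regularized separately?**

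The usual sufficient condition is that $\nabla h$ be Lipschitz; see Li and Pong [11], Themelis and Patrinos [19], Banert and Boţ [3], and [16]. Other results restrict the terms jointly, through polyhedrality (Zhang and Luo [21]) or semimonotonicity (Evens et al. [7]), or use Bregman subproblems (Bolte et al. [5]). For more general nonsmooth terms one lets a parameter tend to zero, as in Böhm and Wright [4] and, recently, Atenas and Solodov [1]. Failures of particular methods appear in [6, 22]. Ryu [14] proved impossibility theorems for whole classes of splittings of monotone operators.

We give an exact answer, which to our knowledge is new in both directions. Let $\kappa(h)$ be the essential supremum of the ratio of the extreme eigenvalues of the Jacobian of $\operatorname{prox}_h$. Theorem 3.5 states that the following are equivalent:

- $\kappa(h)<\infty$;
- one admissible fixed-parameter scheme solves (1.1) for all $g$ and $f$;
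- for each $g$ and $f$, some admissible fixed-parameter scheme solves (1.1).

"Admissible" means that the fixed points are the critical points and that the scheme converges on separable convex quadratic problems. Thus the curvature of $h$ may be unbounded, as long as it is comparable in all directions.

The potential used for sufficiency is of a type known in minimax optimization [20, 21]. The new ingredient is an error bound that is uniform in $g$. For necessity we show that, near a degenerate problem, every admissible scheme acts as gradient descent–ascent in two variables with a constant preconditioner. That descent–ascent needs separated time scales is known; see [12].

Section 2 contains the definitions and two lemmas. Section 3 gives the algorithm, its analysis and the converse. Section 4 contains examples.

## 2. Some definitions and lemmas

Norms are Euclidean unless stated otherwise. We write $\Gamma_0$ for the set of proper lower semicontinuous convex functions on $\mathbb R^n$. For $\varphi\in\Gamma_0$, $\lambda>0$ and a symmetric positive definite matrix $D$, let
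$$\varphi_{\lambda,D}(\omega)=\min_x\Big\{\varphi(x)+\frac1{2\lambda}\|x-\omega\|_D^2\Big\},\qquad \varphi_\lambda=\varphi_{\lambda,I}.$$
Put $\Lambda=\lambda D^{-1}$. The minimizer $x$ and the gradient $y=\nabla\varphi_{\lambda,D}(\omega)$ form the unique pair with
$$y\in\partial\varphi(x),\qquad x+\Lambda y=\omega.$$
Computing this pair is a *call* to $\varphi$.

The map $J=\operatorname{prox}_h$ is the 1-Lipschitz gradient of a convex function. It is differentiable almost everywhere, and its Jacobian $J'$ is symmetric with eigenvalues in $[0,1]$.

**Definition 2.1.** The *distortion* $\kappa(h)$ is the least $\kappa\ge1$ such that
$$\lambda_{\max}(J'(\omega))\le\kappa\,\lambda_{\min}(J'(\omega))\quad\text{for almost every }\omega.$$
If there is no such number, $\kappa(h)=\infty$.

For $n=1$ we always have $\kappa(h)=1$. A map $G$ is called *$\delta$-monotone*, with $\delta>0$, if
$$\langle G\omega-G\omega',\omega-\omega'\rangle\ge\delta\|G\omega-G\omega'\|\,\|\omega-\omega'\|\quad\text{for all }\omega,\omega'.$$
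The following link is known in quasiconformal analysis (Kovalev [9], Kovalev and Maldonado [10]).

**Lemma 2.2.** *If $\kappa=\kappa(h)<\infty$, then $J$ is $\kappa^{-1/2}$-monotone. If $J$ is $\delta$-monotone, then $\kappa(h)\le4/\delta^2$, where we may assume $\delta\le 1$.*

*Proof.* The positive semidefinite matrices with $\lambda_{\max}\le\kappa\lambda_{\min}$ form a closed convex cone. Integrating $J'$ along a segment gives, for almost every $(\omega,v)$, that $J(\omega+v)-J(\omega)=Av$ with $A$ in this cone. If $A\neq0$, then
$$\langle Av,v\rangle^2\ge\lambda_{\min}\|v\|^2\cdot\frac{\|Av\|^2}{\lambda_{\max}}\ge\frac{\|v\|^2\|Av\|^2}{\kappa}.$$
Continuity gives the first claim.

For the second, let $n\ge2$ and $A=J'(\omega)$, so that $\langle Av,v\rangle\ge\delta\|Av\|\|v\|$ for all $v$. Take $v=\frac\delta2e_1+e_2$, where $e_1,e_2$ are orthonormal eigenvectors for $\lambda_{\max},\lambda_{\min}$. Then $\frac{\delta^2}4\lambda_{\max}+\lambda_{\min}\ge\frac{\delta^2}2\lambda_{\max}$. ∎

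**Definition 2.3.** The *graph* of a triple $(g,h,f)\in\Gamma_0^3$ is
$$\mathcal G=\operatorname{gph}\partial g\times\operatorname{gph}\partial h\times\operatorname{gph}\partial f\subset\mathbb R^{6n}.$$
The *residual* of $\zeta=(x_g,y_g;x_h,y_h;x_f,y_f)\in\mathbb R^{6n}$ is
$$\mathcal R\zeta=(x_g-x_h,\ x_f-x_h,\ y_g+y_h-y_f).$$
A tuple $\zeta\in\mathcal G$ is *critical* if $\mathcal R\zeta=0$, and *$\varepsilon$-critical* if $\|\mathcal R\zeta\|\le\varepsilon$.

This is the three-term form of approximate stationarity in [16]. Every translate $\mathcal G+e$ is again the graph of a triple, obtained by shifting and tilting the functions.

**Definition 2.4.** A *fixed-parameter scheme* has a state $z\in\mathbb R^N$. One iteration makes $m$ calls to functions $\varphi_i\in\{g,h,f\}$ in a prescribed order, calling each function at least once:
$$y_i\in\partial\varphi_i(x_i),\qquad x_i+\Lambda_iy_i=C_iz+\sum_{l<i}H_{il}y_l\qquad(i=1,\dots,m).\tag{2.1}$$
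The next state is
$$Tz=Az+\sum_{i=1}^m A_iy_i.\tag{2.2}$$
The integers $N,m$ and the constant matrices are arbitrary, with each $\Lambda_i$ symmetric positive definite.

A run $z_{k+1}=Tz_k$ *succeeds* if, for every $\varepsilon>0$, some three of the pairs it returns form an $\varepsilon$-critical tuple. These pairs may come from different iterations. The scheme *solves* $(g,h,f)$ if every run succeeds.

The format allows different parameters and matrices, constant inertia and relaxation, any finite memory, any fixed number of inner steps, and periodic parameter schedules.

For $0<d\le1$ put $\psi_d(s)=\frac{1-d}{2d}s^2$, and let $\psi_0$ be the indicator function of $\{0\}$. Then $\operatorname{prox}_{\psi_d}(s)=ds$. A triple is *elementary* if $f\le g+h$ and, in some common orthonormal coordinates, each of its functions has the form $\sum_i\psi_{d_i}(x_i)$. In that case (1.1) consists of $n$ independent convex quadratic problems in one variable.

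**Definition 2.5.** A scheme is *admissible* if it has the following two properties.

(E) There is a linear map $Z:\ker\mathcal R\to\mathbb R^N$ such that, for every triple, the fixed points of $T$ are exactly the states $Z\zeta$ with $\zeta$ critical. At such a state, each call returns the corresponding pair of $\zeta$.

(C) On every elementary triple, every run converges.

Property (E) is a version of Ryu's fixed-point encoding [14]. By (E) and continuity, every convergent run succeeds.

**Lemma 2.6.** *For an admissible scheme there is a constant $C$, depending only on the scheme, such that the following hold.*

*(i) The returned pairs and $Tz$ are $C$-Lipschitz in $z$.*

*(ii) Suppose that each pair returned at $z$ for one triple lies within distance $d$ of the corresponding subdifferential graph of a second triple. Then the pairs and next states produced at $z$ by the two triples differ by at most $Cd$.*

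*(iii) If $\xi\in\ker\mathcal R$, the run on $\mathcal G+\xi$ from $z+Z\xi$ is the run on $\mathcal G$ from $z$, with states shifted by $Z\xi$ and pairs shifted by $\xi$.*

*Proof.* For the difference of two points of a monotone graph,
$$\|\Delta x+\Lambda\Delta y\|^2_{\Lambda^{-1}}\ge\|\Delta x\|^2_{\Lambda^{-1}}+\|\Delta y\|^2_\Lambda.$$
So a call is Lipschitz in its input, with a constant depending only on $\Lambda$. If the answer to $\omega$ lies within $d$ of a point of another graph, that point is the other graph's answer to an input within $(1+\|\Lambda\|)d$ of $\omega$. Induction over the calls gives (i) and (ii).

Every $\xi\in\ker\mathcal R$ is critical for a triple of linear functions. By (E), the state $Z\xi$ and the pairs of $\xi$ satisfy the linear equations in (2.1)–(2.2), with next state $Z\xi$. Adding these equations to those of a run gives (iii). ∎

## 3. Main result

**ASSUMPTION**

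(A1) $g,h,f\in\Gamma_0$ and $\emptyset\ne\operatorname{dom}g\cap\operatorname{dom}h\subset\operatorname{dom}f$. We set $\Phi=+\infty$ outside $\operatorname{dom}g\cap\operatorname{dom}h$.

(A2) $\Phi$ is bounded below.

No constraint qualification is imposed.

### 3.1. Some properties of the separately regularized problem

We use the parameter $1$ for $g$ and $h$, and $1/2$ for $f$. Other scales follow by multiplying the three functions by a constant. Define
$$L(x,u)=g_1(x-u)+h_1(x+u)-\|u\|^2-f_{1/2}(x),\qquad \Psi=(g+h)_{1/2}-f_{1/2},$$
and
$$p=\operatorname{prox}_g(x-u),\quad q=\operatorname{prox}_h(x+u),\quad r=\operatorname{prox}_{f/2}(x),\quad \hat x=\operatorname{prox}_{(g+h)/2}(x).$$
Then
$$\nabla_xL=2r-p-q,\qquad\nabla_uL=p-q,\qquad\nabla\Psi=2(r-\hat x).\tag{3.1}$$
The function $\Psi$ and the point $\hat x$ are used only in the analysis.

**Lemma 3.1.** *Assume (A1).*

*(i) $\nabla L$ and $\nabla\Psi$ are 2-Lipschitz, and $\sup_uL(x,u)=\Psi(x)\ge\Phi(\hat x)$.*

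*(ii) If $\kappa=\kappa(h)<\infty$, then for all $x,u$,*
$$\|q-\hat x\|\le\sqrt\kappa\,\|p-q\|,\qquad\|\nabla\Psi(x)-\nabla_xL(x,u)\|\le3\sqrt\kappa\,\|p-q\|.\tag{3.2}$$

*Proof.* (i) Each of $L$ and $\Psi$ is a difference of two convex functions with 2-Lipschitz gradients. Their Hessians therefore lie between $-2I$ and $2I$ almost everywhere. Expanding the squares gives
$$L(x,u)+f_{1/2}(x)=\min_{p',q'}\Big\{g(p')+h(q')+\tfrac12\|p'-x\|^2+\tfrac12\|q'-x\|^2+\langle u,p'-q'\rangle\Big\},\tag{3.3}$$
and the minimum is attained at $(p,q)$.

Let $v(d)$ be the infimum of the first four terms subject to $p'-q'=d$. Their sum has compact sublevel sets, so $v\in\Gamma_0$. The right side of (3.3) is $-v^*(-u)$. Its supremum is $v^{**}(0)=v(0)=(g+h)_{1/2}(x)$. Finally, $f_{1/2}(x)\le f(\hat x)+\|\hat x-x\|^2$ gives $\Psi(x)\ge\Phi(\hat x)$.

(ii) Fix $x$, and let $\tilde p,\tilde q$ correspond to another vector $\tilde u$. Monotonicity of $\operatorname{prox}_g$ gives $\langle p-\tilde p,u-\tilde u\rangle\le0$. With Lemma 2.2,
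$$\kappa^{-1/2}\|q-\tilde q\|\,\|u-\tilde u\|\le\langle q-\tilde q,u-\tilde u\rangle\le\langle(q-p)-(\tilde q-\tilde p),u-\tilde u\rangle.$$
Hence
$$\|q-\tilde q\|\le\sqrt\kappa\,\|(q-p)-(\tilde q-\tilde p)\|.$$
Strong convexity in (3.3), tested at $(\hat x,\hat x)$, gives
$$\tfrac12\|\tilde p-\hat x\|^2+\tfrac12\|\tilde q-\hat x\|^2\le\Psi(x)-L(x,\tilde u).$$
So $\tilde p,\tilde q\to\hat x$ as $\tilde u$ runs through a maximizing sequence. This proves the first inequality. The second follows from $\nabla\Psi-\nabla_xL=(p-q)+2(q-\hat x)$. ∎

### 3.2. Algorithm and approximation analysis

**Algorithm 1. Parallel three-envelope method**

**Initialization:** Choose $0<\gamma\le1/(432\,\kappa(h))$ and any $x_0,u_0\in\mathbb R^n$.

**Iterative Step:** Compute
$$\begin{cases}p_k=\operatorname{prox}_g(x_k-u_k),\quad q_k=\operatorname{prox}_h(x_k+u_k),\quad r_k=\operatorname{prox}_{f/2}(x_k),\\ x_{k+1}=x_k-\gamma(2r_k-p_k-q_k),\\ u_{k+1}=u_k+\frac16(p_k-q_k).\end{cases}$$

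**Stopping Criterion:** Stop when the tuple
$$\zeta_k=\big(p_k,\,x_k-u_k-p_k;\ q_k,\,x_k+u_k-q_k;\ r_k,\,2(x_k-r_k)\big)$$
satisfies $\|\mathcal R\zeta_k\|\le\varepsilon$.

For $f=0$ this is Spingarn's method of partial inverses [15], with different relaxations of the two variables. Put $V(x,u)=2\Psi(x)-L(x,u)$.

**Theorem 3.2.** *Let $\kappa=\kappa(h)<\infty$. Algorithm 1 is an admissible scheme. Under (A1)–(A2), its iterates, continued indefinitely, have the following properties.*

*(i) We have*
$$\sum_{k\ge0}\|\mathcal R\zeta_k\|^2\le\frac6\gamma\big(V(x_0,u_0)-\inf\Phi\big).$$
*With the largest allowed $\gamma$, the stopping criterion is therefore met at some $k\le2592\,\kappa\,(V(x_0,u_0)-\inf\Phi)\,\varepsilon^{-2}$.*

*(ii) If $h,f$ are finite-valued and $\Phi$ is coercive, the iterates are bounded and every cluster point of $\zeta_k$ is critical.*

*(iii) If in addition $g,h,f$ are semialgebraic, the iterates converge.*

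*Proof.* (i) By Lemma 3.1, $V\ge\Psi\ge\inf\Phi$ and $\nabla V$ is 6-Lipschitz. Write $z_k=(x_k,u_k)$, $a=2r_k-p_k-q_k$ and $d=p_k-q_k$. By (3.1) and (3.2),
$$\|\nabla_xV(z_k)-a\|\le6\sqrt\kappa\|d\|,\qquad\nabla_uV(z_k)=-d.\tag{3.4}$$
The descent lemma gives
$$V(z_{k+1})-V(z_k)\le-\gamma\|a\|^2+6\gamma\sqrt\kappa\|a\|\|d\|-\tfrac16\|d\|^2+3\gamma^2\|a\|^2+\tfrac1{12}\|d\|^2.$$
Now $6\gamma\sqrt\kappa\|a\|\|d\|\le\frac\gamma2\|a\|^2+18\gamma\kappa\|d\|^2$. Also $18\gamma\kappa\le\frac1{24}$ and $3\gamma^2\le\frac\gamma4$. Thus
$$V(z_{k+1})-V(z_k)\le-\tfrac\gamma4\|a\|^2-\tfrac1{24}\|d\|^2.\tag{3.5}$$
Since $\mathcal R\zeta_k=(d,\frac{a+d}2,a)$, we have $\|\mathcal R\zeta_k\|^2\le\frac32(\|a\|^2+\|d\|^2)$. The right side of (3.5) is therefore at most $-\frac\gamma6\|\mathcal R\zeta_k\|^2$. Summing proves (i).

(ii) We have $\Phi(\hat x_k)\le V(z_0)$, so $\hat x_k$ is bounded. By (i) and (3.2), so are $p_k,q_k,r_k$. The subdifferentials of $f$ and $h$ are bounded on bounded sets, so $x_k$ and then $u_k$ are bounded. Cluster points of $\zeta_k$ are critical because $\mathcal G$ is closed.

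(iii) The function $V$ is $C^1$ and semialgebraic. By (3.4) and (3.5), for some $C>0$,
$$V(z_{k+1})+C^{-1}\|z_{k+1}-z_k\|^2\le V(z_k),\qquad\|\nabla V(z_{k+1})\|\le C\|z_{k+1}-z_k\|.$$
A bounded sequence with these two properties converges, by [2, Theorem 2.9].

It remains to prove admissibility. A state is fixed exactly when its tuple is critical, and (E) holds with
$$Z\zeta=\big(x_h+\tfrac12y_f,\ \tfrac12(y_h-y_g)\big).$$
On an elementary triple the iteration is a linear map $M$, and it separates into one-dimensional problems. These have distortion $1$ and satisfy (A1)–(A2), so (i) gives $M^k(M-I)\to0$. Hence $M$ has spectral radius less than $1$ on the range of $M-I$. The increments decay geometrically, which proves (C). ∎

### 3.3. An arbitrary scheme near a degenerate problem

A graph is *linear* if it is a subspace of $\mathbb R^{6n}$. Convergence of linear graphs means convergence of their orthogonal projections. On a linear graph, $T$ is a matrix.

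**Lemma 3.3.** *Fix an admissible scheme and the graph $\mathcal G_0$ of an elementary triple, with iteration matrix $M_0$. Suppose that $U_0:\mathbb R^2\to\mathcal G_0\cap\ker\mathcal R$ is an isomorphism. Let $E:\mathbb R^2\to\mathbb R^{3n}$ be linear, with $Ep\in\mathcal R\mathcal G_0$ only for $p=0$.*

*Then there is an invertible matrix $Q_0$ with*
$$Q_0(w,0)=ZU_0w,\qquad Q_0^{-1}M_0Q_0=\operatorname{diag}(I_2,S_0),\qquad\|S_0\|<1.$$
*There is also an invertible $2\times2$ matrix $P$ with the following property. Let $\mathcal G_j\to\mathcal G_0$ be linear graphs with iteration matrices $M_j$. Let the linear maps $U_j:\mathbb R^2\to\mathcal G_j$ satisfy*
$$U_j\to U_0,\qquad\mathcal RU_j=\eta_j(EF+o(1)),$$
*where $0<\eta_j\to0$ and $F$ is a $2\times2$ matrix. Then there are $Q_j\to Q_0$ and $S_j\to S_0$ with*
$$Q_j^{-1}M_jQ_j=\operatorname{diag}\big(I_2-\eta_j(PF+o(1)),\ S_j\big).\tag{3.6}$$

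*Proof.* By (C), $\mathbb R^N=\ker(I-M_0)\oplus\operatorname{ran}(I-M_0)$, and $M_0$ has spectral radius less than $1$ on the second summand. Choose a basis $Y_0$ of that summand in which the matrix $S_0$ of $M_0$ has norm less than $1$.

By (E), $X_0=ZU_0$ maps onto the first summand. It is injective because the calls at $X_0w$ return $U_0w$. Put $Q_0=[X_0,Y_0]$, and let $\Pi_0$ be the projection onto the first summand along the second.

On a translate $\mathcal G_j+e$ the iteration has the form $z\mapsto M_jz+B_je$. Lemma 2.6(ii) gives $(M_j,B_j)\to(M_0,B_0)$. Fix a linear right inverse $\mathcal S$ of $\mathcal R$, and define $P$ by
$$X_0P=-\Pi_0B_0\mathcal SE.$$
Suppose $Pp=0$, and put $e=\mathcal SEp$. Then $B_0e\in\operatorname{ran}(I-M_0)$, so the iteration on $\mathcal G_0+e$ has a fixed point. By (E), that graph has a critical tuple. This means $Ep\in\mathcal R\mathcal G_0$, so $p=0$. Thus $P$ is invertible.

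Put $e_j=\mathcal S\mathcal RU_j$. For each $w$, the tuple $(U_j-e_j)w$ is critical for $\mathcal G_j-e_jw$. By (E), the matrix $\tilde X_j=Z(U_j-e_j)$ satisfies
$$M_j\tilde X_j=\tilde X_j+B_je_j.$$
Let $\Pi_j\to\Pi_0$ be the spectral projection of $M_j$ for its two eigenvalues near $1$. Then $X_j=\Pi_j\tilde X_j$ tends to $X_0$, and it is a basis of $\operatorname{ran}\Pi_j$ for large $j$. Moreover,
$$M_jX_j-X_j=\Pi_jB_je_j=-\eta_j(X_0PF+o(1)).$$
Now take $Q_j=[X_j,(I-\Pi_j)Y_0]$. ∎

### 3.4. Necessity of bounded distortion

**Theorem 3.4.** *Let $h\in\Gamma_0$ and $\kappa(h)=\infty$. There are $g,f$ satisfying (A1) and $\Phi(x)\ge\|x\|$ with the following property. For every admissible scheme there is a nonempty open set of starting states whose runs are bounded and do not succeed. In particular, these runs do not converge.*

*Proof.* Steps 1–4 construct $g$ and $f$ without reference to any scheme. Steps 5–7 then trap a given scheme in an annulus around one of the critical points.

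**Step 1. Points of large distortion.** For each $j$, the set where $\lambda_{\max}(J')>j\lambda_{\min}(J')$ has positive measure. Its image under $J$ is infinite, because $J'=0$ almost everywhere on each level set of $J$. We may therefore choose $\omega_j$ in this set so that the points $\bar x_j=J(\omega_j)$ are distinct. Put $\bar y_j=\omega_j-\bar x_j\in\partial h(\bar x_j)$.

Let $d_{j,1},\dots,d_{j,n}$ be the eigenvalues of $J'(\omega_j)$, with $d_{j,1}$ the largest and $d_{j,2}$ the smallest. Pass to a subsequence such that:

- the eigenvalues and a corresponding orthonormal eigenbasis converge;
- $\langle\ell,\bar x_j\rangle$ is strictly increasing for some unit vector $\ell$.

For the second property, note that some coordinate of $\bar x_j$ takes infinitely many values.

Formulas with index $j$ are written in the $j$-th eigenbasis. The index $0$ denotes the limit. Put
$$\mu_j=d_{j,1}>0,\qquad s_j=\frac{d_{j,2}}{1-d_{j,2}}.$$
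Since $s_j/\mu_j\to0$, we can choose $0<\delta_j\to0$ such that
$$\eta_j:=\mu_j\delta_j\quad\text{satisfies}\quad s_j=o(\eta_j).\tag{3.7}$$

Define
$$h^j(x)=h(\bar x_j+x)-h(\bar x_j)-\langle\bar y_j,x\rangle,\qquad\hat h^j(x)=\sum_i\psi_{d_{j,i}}(x_i).$$
For $(x,y)\in\operatorname{gph}\partial h^j$ we have $x=J(\omega_j+x+y)-J(\omega_j)$. Differentiability at $\omega_j$ gives, for each fixed $j$,
$$\operatorname{dist}\big((x,y),\operatorname{gph}\partial\hat h^j\big)=o(\|(x,y)\|)\quad\text{as }(x,y)\to0.\tag{3.8}$$

**Step 2. Quadratic models.** Let
$$\mathcal W=\{\beta=(a,b,c):c>0,\ ac+b^2>0\},\qquad F_\beta=\begin{pmatrix}a&-b\\b&c\end{pmatrix}.$$
The set $\mathcal W$ is open and connected, and its closure contains the plane $c=0$. For $\beta\in\mathcal W$ put $\alpha=\mu_j\exp(\delta_ja)$, $\theta=\delta_jb$ and $\tau=\eta_jc$. Define
$$g^{j,\beta}(x)=\frac12\sum_{i\ne2}x_i^2+\frac{(x_2-\theta x_1)^2}{2\tau},\qquad f^{j,\beta}(x)=\frac{x_1^2}{2\alpha}.$$
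Their gradient graphs are given, respectively, by
$$\begin{aligned}&x_2=\theta x_1+\tau y_2,\quad y_1=x_1-\theta y_2,\quad y_i=x_i\ \ (i\ge3);\\ &x_1=\alpha y_1,\quad y_i=0\ \ (i\ge2).\end{aligned}\tag{3.9}$$

Let $\mathcal G_{j,\beta}$ be the graph of $(g^{j,\beta},\hat h^j,f^{j,\beta})$. It converges, uniformly for $\beta$ in compact subsets of $\mathcal W$, to the graph $\mathcal G_0$ with $\theta=\tau=0$ and $\alpha=\mu_0$. This is the graph of the elementary triple
$$\Big(\tfrac12\sum_{i\ne2}x_i^2+\psi_0(x_2),\quad\hat h^0,\quad\psi_{\mu_0/(1+\mu_0)}(x_1)\Big).$$
The value $\mu_0=0$ is allowed.

Define $U_{j,\beta}(\sigma,u)\in\mathcal G_{j,\beta}$ as follows, with all further coordinates zero:
$$\begin{aligned}x_g&=(\mu_j\sigma,\ \theta\mu_j\sigma+\tau u),&y_g&=(\mu_j\sigma-\theta u,\ u),\\ x_h&=(\mu_j\sigma,\ -s_ju),&y_h&=((1-\mu_j)\sigma,\ -u),\\ x_f&=(\alpha(\sigma-\theta u),\ -s_ju),&y_f&=(\sigma-\theta u,\ 0).\end{aligned}$$
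These maps converge to a map $U_0$ whose $h$-component is injective. With $e_1,e_2$ the first two basis vectors, the residual of this tuple is $(p_2e_2,p_1e_1,0)$, where
$$p_1=(\alpha-\mu_j)\sigma-\alpha\theta u,\qquad p_2=\theta\mu_j\sigma+(\tau+s_j)u.$$
Put $E(p_1,p_2)=(p_2e_2,p_1e_1,0)$ in the limit basis. By (3.7), uniformly on compact subsets of $\mathcal W$,
$$\mathcal RU_{j,\beta}=\eta_j(EF_\beta+o(1)).\tag{3.10}$$

Conversely, every tuple of $\mathcal G_{j,\beta}$ whose residual has the form $(p_2e_2,p_1e_1,0)$ lies in the range of $U_{j,\beta}$. Indeed, for $i\ge3$ we have $x_{h,i}=y_{g,i}=-y_{h,i}$ and $x_{h,i}y_{h,i}\ge0$, so all $i$-th coordinates vanish. The $h$-pair determines $(\sigma,u)$. The relations $x_{g,1}=x_{h,1}$ and $y_{g,2}=-y_{h,2}$ then determine the $g$-pair through (3.9). Finally, $y_f=y_g+y_h$ and $x_{f,2}=x_{h,2}$ determine the $f$-pair.

The same argument applies to $\mathcal G_0$, where $\mathcal RU_0=0$. We draw two conclusions:

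- $\mathcal G_0,U_0,E$ satisfy the hypotheses of Lemma 3.3.
- For $\beta$ in a compact subset of $\mathcal W$ and $j$ large, $\mathcal G_{j,\beta}$ has no nonzero critical tuple. This follows from (3.10) and $\det F_\beta>0$.

**Step 3. Local pieces.** For each ordered pair of rational points of $\mathcal W$, fix a smooth path $[0,1]\to\mathcal W$ joining them. List these paths as $\pi_1,\pi_2,\dots$, with each one occurring infinitely often.

Pass to a further subsequence of the data of Step 1, so that $\mathcal G_{j,\beta}$ has no nonzero critical tuple for $\beta$ on $\pi_j$. By compactness there is $m_j>0$ with
$$\|\mathcal R\zeta\|\ge m_j\|\zeta\|\qquad(\zeta\in\mathcal G_{j,\beta},\ \beta\in\pi_j([0,1])).\tag{3.11}$$
Put $\nu_j=\min(\eta_j,m_j)/j$.

Let $\chi_j:\mathbb R\to[0,1]$ be smooth, equal to $0$ near $-\infty$ and to $1$ near $+\infty$. Put $\beta_j(x)=\pi_j(\chi_j(\log\|x\|))$, with $\beta_j(0)=\pi_j(0)$. Define
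$$g^j(x)=g^{j,\beta_j(x)}(x)+\tfrac{\nu_j}4\|x\|^2,\qquad f^j(x)=f^{j,\beta_j(x)}(x)+\tfrac{\nu_j}4\|x\|^2.$$
Let $\vartheta=\sup|\chi_j'|+\sup|\chi_j''|$, which we may take as small as we wish. For fixed $j$, differentiating $\beta_j$ contributes $O(\vartheta)\|x\|$ to the gradients and $O(\vartheta)$ to the Hessians. For small $\vartheta$, the functions $g^j,f^j$ are therefore convex, and
$$\|\nabla g^j(x)-\nabla g^{j,\beta}(x)\|\le\nu_j\|x\|\quad\text{at }\beta=\beta_j(x).\tag{3.12}$$
The same bound holds for $f^j$. These facts are unaffected by translating $\chi_j$.

Choose $R_j>0$ so small that:

- the distance in (3.8) is at most $\nu_j\|(x,y)\|$ whenever $\|(x,y)\|\le R_j$;
- $f^j(x)+\|x\|\le1$ for $\|x\|\le R_j$, for every translate of $\chi_j$;
- $2R_j<|\langle\ell,\bar x_j-\bar x_i\rangle|$ for all $i\ne j$.

Put $\rho_j=R_j/j$. Translate $\chi_j$ so far to the left that, for all $x$,
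$$\|\nabla g^j(x)-\nabla g^{j,\pi_j(1)}(x)\|\le\nu_j(\|x\|+\rho_j),\tag{3.13}$$
and likewise for $f^j$. This is possible because $\beta_j=\pi_j(1)$ outside a ball that can be made arbitrarily small. Finally, choose $R_j'>0$ such that $\beta_j(x)=\pi_j(0)$ for $\|x\|\le R_j'$.

**Step 4. Joining the pieces.** Let $\mathbb B_j$ be the closed ball of radius $R_j$ about $\bar x_j$. Choose $t_j$ such that $\langle\ell,x\rangle-t_j$ is positive on $\mathbb B_j$ and negative on each $\mathbb B_i$ with $i<j$. For constants $K_j>0$, define the finite convex functions
$$\begin{aligned}\tilde g^j(x)&=K_j(\langle\ell,x\rangle-t_j)+\max\{g^j(x-\bar x_j),\ f^j(x-\bar x_j)+\|x-\bar x_j\|-1\},\\ \tilde f^j(x)&=K_j(\langle\ell,x\rangle-t_j)+f^j(x-\bar x_j)+h(\bar x_j)+\langle\bar y_j,x-\bar x_j\rangle-\|\bar x_j\|-1.\end{aligned}$$
Choose the $K_j$ inductively, so large that for every $i<j$,
$$\tilde g^j\ge\tilde g^i,\ \ \tilde f^j\ge\tilde f^i\ \text{ on }\mathbb B_j,\qquad \tilde g^j\le\tilde g^i,\ \ \tilde f^j\le\tilde f^i\ \text{ on }\mathbb B_i.$$
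Set
$$g=\sup_j\tilde g^j,\qquad f=\sup_j\tilde f^j.$$
These functions belong to $\Gamma_0$ and agree with $\tilde g^j,\tilde f^j$ on $\mathbb B_j$. The subgradient inequality for $h$ gives $\tilde g^j+h\ge\tilde f^j+\|\cdot\|$ for every $j$. Hence (A1) holds and $\Phi(x)\ge\|x\|$.

On $\mathbb B_j$, the maximum defining $\tilde g^j$ is attained by its first entry. So, over the interior of $\mathbb B_j$, the graph of $(g,h,f)$ is the graph of $(g^j,h^j,f^j)$ translated by
$$\xi_j=(\bar x_j,K_j\ell;\ \bar x_j,\bar y_j;\ \bar x_j,K_j\ell+\bar y_j)\in\ker\mathcal R.\tag{3.14}$$

**Step 5. Choosing a piece for a given scheme.** Fix an admissible scheme, and let $P$ be its matrix from Lemma 3.3.

For $\beta=(1,0,1)$ the models of Step 2 are elementary, since $\theta=0$ and $\alpha>\mu_j$. By (C), their iteration matrices have spectral radius at most $1$. Here $F_\beta=I$, so (3.6) shows that the eigenvalues of $P$ have nonnegative real parts. As $P$ is invertible, $\det P>0$.

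Next,
$$\operatorname{tr}(PF_\beta)=aP_{11}+b(P_{12}-P_{21})+cP_{22}.$$
This linear function cannot vanish on the whole plane $c=0$, since that would give $\det P=-P_{12}^2\le0$. It therefore takes both signs on that plane, and hence on $\mathcal W$. Choose rational points $\beta^-,\beta^+\in\mathcal W$ with
$$\operatorname{tr}(PF_{\beta^-})<0<\operatorname{tr}(PF_{\beta^+}).$$
Both matrices have positive determinant. So both eigenvalues of $PF_{\beta^-}$ have negative real part, and both eigenvalues of $PF_{\beta^+}$ have positive real part.

From now on, $j\to\infty$ through indices for which $\pi_j$ is the path from $\beta^-$ to $\beta^+$. Constants $C$ do not depend on $j$.

Let $M_j^\pm$ be the iteration matrices on $\mathcal G_{j,\beta^\pm}$, and let $Q_j^\pm\to Q_0$ be given by Lemma 3.3. By Lyapunov's theorem, $\mathbb R^2$ has inner products in which $\pm PF_{\beta^\pm}$ have positive definite symmetric parts. Denote their norms by $|\cdot|_\pm$. Writing $z=Q_j^\pm(w^\pm,v^\pm)$, define
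$$N_j^+(z)=|w^+|_++\|v^+\|,\qquad N_j^-(z)=|w^-|_-.$$
The norm $N_j^+$ is equivalent to $\|\cdot\|$, uniformly in $j$. By (3.6), for large $j$,
$$N_j^+(M_j^+z)\le(1-\eta_j/C)N_j^+(z),\qquad N_j^-(M_j^-z)\ge(1+\eta_j/C)N_j^-(z).\tag{3.15}$$

**Step 6. The trap.** Let $T_j$ be the iteration on $(g^j,h^j,f^j)$. At $z=0$ all its calls return zero. On $\mathcal B_j=\{N_j^+\le\rho_j\}$, the returned pairs therefore have norm at most $C\|z\|$. For large $j$ this is less than $R_j$.

For $z\in\mathcal B_j$, Lemma 2.6(ii), the choice of $R_j$ and (3.12)–(3.13) give
$$\|T_jz-M_j^+z\|\le C\nu_j\rho_j,\tag{3.16}$$
$$\|T_jz-M_j^-z\|\le C\nu_j\|z\|\quad\text{if }\|z\|\le R_j'/C,\tag{3.17}$$
$$\|T_jz-M_0z\|\le o(1)\|z\|.\tag{3.18}$$
The last estimate uses the uniform convergence $\mathcal G_{j,\beta}\to\mathcal G_0$ along the path. For the same reason, the returned pairs differ from those on $\mathcal G_0$ by $o(1)\|z\|$.

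On $\mathcal G_0$, a call to $h$ at $Q_0(w,0)$ returns the $h$-component of $U_0w$, which is injective in $w$. Hence there is $k_0\in(0,1]$ such that, on the cone
$$\mathcal K=\{Q_0(w,v):\|v\|\le k_0\|w\|\},$$
every call to $h$ on $\mathcal G_0$ returns a pair of norm at least $\|z\|/C$. For large $j$, the same holds for the calls of $T_j$ on $\mathcal K\cap\mathcal B_j$, with a larger $C$.

Since $\nu_j=o(\eta_j)$, (3.15) and (3.16) give $T_j\mathcal B_j\subset\mathcal B_j$ for large $j$. For $z=Q_0(w,v)\in\mathcal K\cap\mathcal B_j$, write $T_jz=Q_0(w',v')$. By (3.18),
$$\|w'\|\ge(1-o(1))\|w\|,\qquad\|v'\|\le(k_0\|S_0\|+o(1))\|w\|.$$
Thus $\mathcal K\cap\mathcal B_j$ is invariant, and $\|T_jz\|\ge\|z\|/C$ there.

On $\mathcal K$, the quantity $N_j^-(z)$ is comparable to $\|z\|$, because $Q_j^-\to Q_0$. Let $z\in\mathcal K\cap\mathcal B_j$. If $z$ is small enough for (3.17) to apply, then (3.15) gives $N_j^-(T_jz)\ge N_j^-(z)$. Otherwise the bound $\|T_jz\|\ge\|z\|/C$ gives $N_j^-(T_jz)\ge R_j'/C'$ for another constant $C'$. In both cases,
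$$N_j^-(T_jz)\ge\min\{N_j^-(z),\ R_j'/C'\}.$$
So every run starting in $(\mathcal K\cap\mathcal B_j)\setminus\{0\}$ stays in that set and stays bounded away from $0$.

**Step 7. The trapped runs fail.** Along such a run, all returned pairs have norm less than $R_j$. The pairs returned for $h^j$ are also bounded away from zero.

If the run succeeded, compactness would give a nonzero critical tuple $\zeta$ of $(g^j,h^j,f^j)$ whose pairs have norm at most $R_j$. Its three pairs share one point $x$. By (3.12) and the choice of $R_j$, there is $\zeta'\in\mathcal G_{j,\beta_j(x)}$ with $\|\zeta-\zeta'\|\le\nu_j\|\zeta\|$. Then (3.11) gives
$$m_j(1-\nu_j)\|\zeta\|\le\|\mathcal R\zeta'\|\le\|\mathcal R\|\,\nu_j\|\zeta\|.$$
This is impossible for large $j$, since $\nu_j\le m_j/j$ and $\nu_j\to0$.

Fix one sufficiently large $j$. By (3.14), Lemma 2.6(iii) and the uniqueness of the answer to a call, the trapped runs shifted by $Z\xi_j$ are runs on $(g,h,f)$. Their residuals are unchanged. The set $Z\xi_j+\big((\mathcal K\cap\mathcal B_j)\setminus\{0\}\big)$ has nonempty interior, which completes the proof. ∎

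**Theorem 3.5.** *For $h\in\Gamma_0$, the following are equivalent.*

*(a) $\kappa(h)<\infty$.*

*(b) Some admissible scheme solves $(g,h,f)$ for all $g,f$ satisfying (A1)–(A2).*

*(c) For all $g,f$ satisfying (A1)–(A2) with $\Phi$ coercive, there is an admissible scheme, possibly depending on $g$ and $f$, whose runs succeed from a dense set of starting states.*

*Proof.* Theorem 3.2 gives (a)⇒(b), and (b)⇒(c) is immediate. Theorem 3.4 gives (c)⇒(a). ∎

**Remark 1.** (1) To defeat one given scheme, a single piece $(\tilde g^j,\tilde f^j)$ suffices. In that case $g$ and $f$ are finite-valued.

(2) For $n\ge2$, a nonconstant $\delta$-monotone map of $\mathbb R^n$ is a quasiconformal homeomorphism of $\mathbb R^n$ [9]. So, unless $\operatorname{dom}h$ is a point, condition (a) says that $\operatorname{prox}_h$ is quasiconformal. In particular, $h$ is then finite and $C^1$.

(3) The converse concerns the schemes of Definitions 2.4 and 2.5. It does not cover line searches, vanishing steps, explicit subgradient steps, or parameters chosen after the starting point.

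## 4. Examples

**Example 4.1.** Let $n\ge2$. Where $h$ is $C^2$, we have $J'(x+\nabla h(x))=(I+\nabla^2h(x))^{-1}$. This identity and the explicit proximal maps give the following table.

| $h$ | $\kappa(h)$ |
|---|---|
| convex with $L_h$-Lipschitz gradient | at most $1+L_h$ |
| $c\lVert x\rVert_2^p$ with $c>0$, $p>1$ | at most $\max\{p-1,\frac1{p-1}\}$ |
| $\lVert x\rVert_p^p$ with $p\ge1$, $p\ne2$ | $\infty$ |
| $\lVert x\rVert_2$ | $\infty$ |
| indicator of a half-space or hyperplane | $\infty$ |

Sums of $\delta$-monotone maps are $\delta$-monotone, and so are their inverses. By Lemma 2.2 and its proof, finite sums of translates of functions from the first two rows also have finite distortion.

The test problem in [17] is $|x|^3-|x|$ on the line. Its convex part has two natural extensions to $\mathbb R^n$. For $h=\|x\|_2^3$,
$$\operatorname{prox}_h(\omega)=\frac{2\omega}{1+\sqrt{1+12\|\omega\|}},\qquad\kappa(h)=2.$$
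Although $\nabla h$ is not Lipschitz, Algorithm 1 with $\gamma=1/864$ works in every dimension, from every starting point, and for all $g,f$ satisfying (A1)–(A2). For $h=\|x\|_3^3$, no admissible scheme has this property in any dimension $n\geq2$.

**Example 4.2.** The order $1/\kappa$ of the step in Algorithm 1 cannot be improved. For $x=(s,t)$ and $0<\theta\le\frac12$, let
$$g=\Big(s-\frac t\theta\Big)^2+\frac{s^2-t^2}2,\qquad h=\Big(s+\frac t\theta\Big)^2+\frac{s^2-t^2}2,\qquad f=2s^2.$$
These functions are convex, and $\Phi=s^2+(2\theta^{-2}-1)t^2$ is strongly convex. The proximal maps of $g$ and $h$ are the matrices
$$\begin{pmatrix}1/2&\pm\theta/2\\ \pm\theta/2&\theta^2\end{pmatrix}.$$
Hence $\kappa+\kappa^{-1}=\theta^{-2}+2+4\theta^2$, which gives $\theta^{-2}\le\kappa\le2\theta^{-2}$.

The first coordinate of $x_k$ and the second coordinate of $u_k$ evolve by the matrix
$$\begin{pmatrix}1+\gamma/3&-\gamma\theta\\ \theta/6&1-\theta^2/3\end{pmatrix},\qquad\text{with determinant}\quad1+\frac{\gamma-\theta^2}3+\frac{\gamma\theta^2}{18}.$$
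If $\gamma\ge2/\kappa$, then $\gamma\ge\theta^2$ and the determinant exceeds $1$. The iterates then diverge geometrically from almost every starting point.

## 5. Conclusion

A second convex term of a DC problem can be handled through its own Moreau envelope by an admissible fixed-parameter scheme exactly when its proximal map has bounded distortion. In that case three parallel proximal steps per iteration suffice, with the usual $\varepsilon^{-2}$ complexity and no constraint qualification. Otherwise, no constant choice of parameters, matrices or inertia works, even if it is tuned to the other two terms. We have not determined whether the factor $\kappa$ in the complexity bound can be reduced by a different algorithm.
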